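# On the Adaptive Complexity of Shaped Vector Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *shaped partition problem*, $n$ vectors in $d$-space are divided into $p$ parts whose sizes form one of a given list of shapes, and a convex function of the part sums is maximized. Let $N$ be the input size plus the number of vertices of the associated polytope. Fukuda, Onn and Rosta solved the problem without shape restrictions in time polynomial in $N$, and left the shaped case open. We show that, unless P = NP, no such algorithm exists for multisets in variable dimension, even with two parts and two shapes. For points in general position and fixed $p$ we obtain time $N^{O(\log 2r)}$, where $1/r$ is the largest fraction of the points that an admissible shape leaves outside its largest part. For fixed $p\geqslant 3$, with empty parts allowed, the Exponential Time Hypothesis implies that this exponent has the optimal order for all large $r$, and that the complexity over all general position instances is $N^{\Theta(\log N)}$. The upper bound rests on a lower bound theorem for the number of vertices, valid for every set of shapes, which we derive from the Borsuk–Ulam theorem.

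**Key words:** shaped partition polytope, vertex enumeration, output-sensitive, $k$-set, lower bound theorem, Exponential Time Hypothesis

## 1. Shaped partition problems and their polytopes

Let $A$ be a multiset of $n$ vectors in $\mathbb R^d$, and write $\Sigma S$ for the sum of the vectors in $S$. A $p$-partition $\pi=(\pi_1,\dots,\pi_p)$ of $A$, with empty parts allowed, has the *shape* $(|\pi_1|,\dots,|\pi_p|)$ and the matrix
$$A^\pi:=[\Sigma\pi_1,\dots,\Sigma\pi_p]\in\mathbb R^{d\times p}.$$
Given a nonempty list $\Lambda$ of shapes, we call $\pi$ *admissible* if its shape is in $\Lambda$.

**Shaped Partition Problem:** Given rational $A$, the list $\Lambda$, and an evaluation oracle for a convex function $c:\mathbb R^{d\times p}\to\mathbb R$, find an admissible partition $\pi$ maximizing $c(A^\pi)$.

An oracle call, or a comparison of two answers, counts as one step. The maximum is attained at a vertex of the *shaped partition polytope*
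$$\mathcal P_A^\Lambda:=\operatorname{conv}\{A^\pi:\ \pi\text{ is admissible}\}.$$
Throughout, $v$ is its number of vertices, $L$ is the input size, and $N:=L+v$. Logarithms are to base 2.

Hwang, Onn and Rothblum [12] solved the problem in polynomial time when both $d$ and $p$ are fixed. Fukuda, Onn and Rosta [9] sought *adaptive* algorithms, in which $d,p,n$ are variable and time is measured against the number $v$ for the instance at hand. They achieved time $\operatorname{poly}(L)\cdot v$ when all shapes are admissible, and asked whether this extends to shaped partition problems. Andrzejak and Fukuda [2] had treated a single shape $(k,n-k)$, that is, $k$-set polytopes. For shapes defined by lower and upper bounds on the sizes, the edges of the polytope were later studied in [5, 15].

We answer the question of [9] in the negative. It suffices to admit a $k$-set in either of the two parts.

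THEOREM 1. *Unless* P = NP, *no algorithm solves the shaped partition problem, or lists the vertices of $\mathcal P_A^\Lambda$, in time polynomial in $N$. This holds for multisets $A$ in variable dimension with $p=2$ and $\Lambda=\{(k,n-k),(n-k,k)\}$.*

We next ask how much adaptivity is possible. Put
$$K:=\max_{\lambda\in\Lambda}\bigl(n-\max_j\lambda_j\bigr),\qquad r:=n/K,$$
and call $r$ the *imbalance* of $\Lambda$. For example, $r\leqslant 2$ as soon as one admissible shape has no part larger than $n/2$. We exclude the trivial case $K=0$.

We say that $A$ is in *general position* if any $d+1$ or fewer of its points are affinely independent. Following [9], $A$ is *free* if its vectors are nonzero and none is a positive multiple of another. It is *pointed* if some linear functional is positive on all of $A$. Every free set of nonnegative vectors is pointed.

THEOREM 2. *For variable $d,p,n$ and arbitrary $\Lambda$, the shaped partition problem can be solved in space polynomial in $L$ and in time*

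**(a)** *$N^{O(p\log(pr))}$ if $A$ is in general position;*

**(b)** *$N^{O(p\log(pn))}$ if $A$ is a pointed free set.*

*The vertices can be listed within the same time bounds. If no admissible shape has an empty part, both bounds are $N^{O(\log^2N)}$.*

For fixed $p$ and general position, the running time is thus polynomial in $N$ when the imbalance is bounded, and quasi-polynomial in any case. Under the Exponential Time Hypothesis (ETH) [13], the growth of the exponent is unavoidable.

THEOREM 3. *Assume* ETH. *There are constants $\varepsilon>0$ and $r_0$ such that, for sets in general position in variable dimension, no algorithm solves the shaped partition problem or lists the vertices*

**(a)** *in time $O(N^{\varepsilon\log r})$ on the instances of imbalance at most $r$, for any fixed $p\geqslant3$ and fixed $r\geqslant r_0$;*

**(b)** *in time $O(N^{\varepsilon\log N})$, for any fixed $p\geqslant 3$;*

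**(c)** *in time $O(N^{\varepsilon\log N/\log\log N})$, for $p=2$.*

*Parts (a) and (b) use four shapes, which have empty parts. Part (c) uses the two shapes of Theorem 1.*

The enumeration procedures behind Theorem 2 are known ones. The new ingredient is the following lower bound theorem, which allows their cost to be charged to $v$.

THEOREM 4. *There are absolute constants $\gamma>0$ and $m_0$ such that the following hold for all $p$ and $\Lambda$, with $m:=\min(K,d)$.*

**(a)** *If $A$ is in general position and $m\geqslant m_0$, then $v\geqslant(2K/m)^{\gamma m}$.*

**(b)** *If $A$ is a pointed free set spanning $\mathbb R^d$, then $v\geqslant 2^{m/8}$.*

The closest earlier bound is that of Aichholzer, García, Orden and Ramos [1]: for $k<\lfloor n/(d+1)\rfloor$, a set in general position has at least $(d+1)\binom{k+d}{d}$ $(\leqslant k)$-facets. Bounds of this kind do not control $v$, because a vertex for one shape may lie inside the convex hull of the matrices of other shapes. The same phenomenon drives our hardness proofs.

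Hardness results for containment and for convex hulls of unions of general polytopes are due to Freund and Orlin [6] and Tiwary [17]. The difficulty in our setting is that all the polytopes involved come from one point configuration, and their convex hull must have few vertices.

Three gaps remain. For $p=2$, the upper and lower exponents for general position differ by a factor $\log\log N$. For variable $p$ our bounds do not match. Finally, we do not know whether a quasi-polynomial bound holds for fixed $p$ and all sets of distinct points.

Section 2 builds a point configuration from a Boolean formula, and Section 3 uses it to prove Theorems 1 and 3. Theorem 4 is proved in Section 4, and Theorem 2 in Section 5.

## 2. Encoding a formula in a point configuration

In this section and the next, $e$ is the last unit vector of $\mathbb R^d$. Functionals are written $u=(y,t)$ with $y\in\mathbb R^{d-1}$, and $|y|$ is the maximum norm. The *value* of a point $a$ is $u\cdot a$. We identify a vector $a$ with the affine function $y\mapsto(y,1)\cdot a$.

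By a *formula* we mean a CNF formula with at most three literals per clause, in which every variable occurs in at most three clauses. Satisfiability of such formulas is NP-complete [18]. Since the reduction in [18] has linear size, ETH and the sparsification lemma [13] give an $\varepsilon_0>0$ such that formulas with $\nu$ clauses cannot be decided in time $O(2^{\varepsilon_0\nu})$.

Let $F$ be a formula whose clauses are divided into $k\geqslant2$ blocks of $\ell$ clauses each, after padding with clauses on new variables. This grouping is a standard device, see [19]. A *local solution* is a block together with an assignment to its variables that satisfies it. We may assume that every block has one. Two local solutions *clash* if they disagree on a variable. Distinct local solutions of one block always clash. Hence $F$ is satisfiable if and only if there are $k$ distinct local solutions with no clash.

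An *encoding* of $F$ consists of finite families $X$ and $G$ of integer vectors in $\mathbb R^d$, with $|X|\geqslant k$ and $0\in G$, and a positive integer $M$ bounding their $1$-norms. With $\phi(u):=\max_{g\in G}u\cdot g$, we require:

**(E1)** If $F$ is satisfiable, there is $u=(y,1)$ with $|y|\leqslant M$ and $\phi(u)=0$ for which all members of $X$ have value at most $0$, and at least $k$ have value $0$.

**(E2)** If $F$ is unsatisfiable, then for every $u=(y,1)$, any $k$ members of $X$ have total value at most $k\phi(u)-1$.

The second encoding below represents each choice by a point of a convex curve in its own coordinate plane. This idea is familiar from parameterized hardness proofs in geometry, such as [14]; see [8] for related recent results on zonotopes.

LEMMA 2.1. *In time polynomial in $k2^\ell$ one can compute encodings of $F$ with $|X|\leqslant k8^\ell$ of each of the following kinds:*

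**(I)** *$d$ and $|G|$ are $O(k\ell)$;*

**(II)** *$d=2k+1$ and $|G|\leqslant k2^{O(\ell)}$.*

*Proof.* In both encodings $X$ has one member per local solution.

(I) Take a coordinate $y_z$ for every variable $z$, and put $y_{\bar z}:=1-y_z$. The member of $X$ for a local solution is $-\sum y_l$, summed over the at most $3\ell$ literals $l$ that it makes false. Let $G$ consist of $0$ and the functions $-3\ell y_l$ for all literals $l$.

The $0/1$ vector of a satisfying assignment gives (E1). If $F$ is unsatisfiable, any $k$ local solutions include two that clash on some variable $z$. The corresponding sum contains $-y_z-y_{\bar z}=-1$ and at most $3\ell k$ further terms, each at most $\phi(u)/(3\ell)$. This gives (E2).

(II) Number the local solutions of block $i$ by $s=1,2,\dots$. Take two coordinates $y_i,y_i'$ per block, and let $X$ consist of the functions
$$x_{i,s}:=2sy_i-s^2-y_i'.$$
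Let $G$ consist of $0$, the members of $X$, and $x+x'+1$ for every clashing pair $x,x'$. A block shares variables with at most $6\ell$ others, so $|G|\leqslant k2^{O(\ell)}$.

If a satisfying assignment restricts to the local solutions $s_1,\dots,s_k$, put $y_i=s_i$ and $y_i'=s_i^2$. Then $x_{i,s}=-(s-s_i)^2$, and (E1) follows with $M=2^{O(\ell)}$. If $F$ is unsatisfiable, any $k$ members of $X$ include a clashing pair. Their total value is therefore at most $(\phi(u)-1)+(k-2)\phi(u)$, which gives (E2). □

We now place $X$ at the top of a configuration, and a reflected copy of $G$ far below it. A small frame keeps these points out of the $k$ highest positions in all unwanted directions. A point of a multiset $B$ is called *high* for $u\neq0$ if fewer than $k$ points of $B$ have a larger value.

LEMMA 2.2. *Given an encoding of $F$ and a positive integer $\mu$, one can construct in polynomial time a number $\beta\geqslant1$ and a multiset $B\subset\mathbb Z^d$ with the following description. It consists of the* inner points, *namely those of $X$ and the points $a_g:=-\mu g-\beta e$ for $g\in G$, and a* frame *of $2k+4d-5$ further points. With*
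$$\delta(u):=\max_{a\in B\setminus X}u\cdot(a_0-a),$$
*the following hold.*

**(a)** *$\Sigma B$ is a multiple of $e$, and $B\setminus X$ affinely spans $\mathbb R^d$.*

**(b)** *If an inner point is high for $u=(y,t)$, then $|y|<\beta|t|$. If a point of $X$ is high, then $t>0$.*

**(c)** *If $F$ is satisfiable, there is $u=(y,1)$ whose minimum over $B$ is attained at $a_0$ and whose maximum over $B$ is $0$. The maximum is attained by at least $k$ points, all of them in $X$.*

**(d)** *If $F$ is unsatisfiable and an inner point is high for $u=(y,1)$, then any $k$ points of $B$ have total value at most $(k/\mu)\delta(u)-1$. This remains true if points outside $X$ may be used repeatedly.*

*Proof.* Consider the vectors
$$w=\pm\kappa\,(1,i,\dots,i^{d-2}),\qquad 1\leqslant i\leqslant k+d-2,$$
a configuration of the type introduced by Gale [10]. Any $d-1$ of the indices $i$ give a nonsingular Vandermonde matrix. By Cramer's rule we can therefore choose an integer $\kappa$ of polynomial size such that, for every $y$, at most $d-2$ indices have $|y\cdot w|<3\mu M|y|$. Hence
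$$\text{for every }y,\text{ at least }k\text{ of the vectors }w\text{ satisfy }y\cdot w\geqslant3\mu M|y|.\tag{1}$$

Let $\omega\geqslant M$ be an integer bounding their $1$-norms, and put $h:=2\omega(M+2)$. Let $G'$ consist of the $2(d-1)$ functions $(\omega h+1)(\pm y_i-M)$. The frame consists of

- the *walls* $(w,-h)$;
- the points $a_g:=-\mu g-\beta e$ for $g\in G'$;
- one point $(z,-\beta/2)$, with $z$ chosen so that $\Sigma B$ is a multiple of $e$.

The vector $z$ does not depend on $\beta$. Let $\Omega$ be the largest $1$-norm among $z$, the walls, the members of $X$, and the vectors $\mu g$ for $g\in G\cup G'$. Put $\beta:=6h\Omega$. Since $G'$ spans $\mathbb R^d$, part (a) holds.

Suppose $t\leqslant0$ and $u\neq0$. By (1), there are $k$ walls of value at least $3\mu M|y|+h|t|$. This exceeds $M\max(|y|,|t|)$, so no point of $X$ is high. If also $|y|\geqslant\beta|t|$, then $y\neq0$ and every inner point has value at most $2\mu M|y|$, so no inner point is high.

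For $t>0$ we scale to $t=1$ and note three facts.

1. If $|y|\geqslant h$, then $k$ walls have value at least $2\mu M|y|$, while inner points have value at most $\mu M|y|$. So no inner point is high.
2. If $|y|\leqslant h$, the walls and the points of $X$ have values in $[-h\Omega,\omega h]$. The point $(z,-\beta/2)$ has value in $[-4h\Omega,-2h\Omega]$, and every $a_g$ has value at most $-5h\Omega$.
3. If $|y|\leqslant M+1$, the walls have value at most $\omega(M+1)-h<-M(M+1)$. Together with fact 2, this shows that all points outside $X$ are strictly below all points of $X$.

Fact 1 completes the proof of (b).

For (c), take $u$ from (E1). The claim about the maximum follows from fact 3. Since $u\cdot g\leqslant0$ for all $g\in G\cup G'$, every $a_g$ has value at least $-\beta=u\cdot a_0$. By fact 2, so do the remaining points.

For (d), fact 1 gives $|y|<h$. Note that $\delta(u)\geqslant\mu\,u\cdot g$ for all $g\in G\cup G'$. If $|y|\leqslant M+1$, the claim follows from fact 3 and (E2). Otherwise some $g\in G'$ has value at least $\omega h+1$, while every point of $B$ has value at most $\omega h$. The claim follows in this case too. □

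## 3. Hardness for two and for three parts

The columns of $A^\pi$ always add up to $\Sigma A$. In this section we therefore drop the last column and regard $\mathcal P_A^\Lambda$ as a polytope in $\mathbb R^{d\times(p-1)}$. Copies of a repeated point are treated as distinct items.

We begin with the usual argument that turns an output-sensitive algorithm into a decision procedure.

LEMMA 3.1. *Suppose an algorithm solves the shaped partition problem, or lists the vertices, within $T(N)$ steps, where $T$ is nondecreasing and time constructible. Given a list $V$ of matrices of admissible partitions, one can then decide whether $\mathcal P_A^\Lambda=\operatorname{conv}V$ in time polynomial in $L+|V|+T(L+|V|)$. The degree of the polynomial is an absolute constant.*

*Proof.* Let $c$ be the distance to $\operatorname{conv}V$ in the maximum norm. It is convex and can be evaluated by linear programming. Run the algorithm for $T(L+|V|)$ steps. If it has not stopped, then $v>|V|$ and the two polytopes differ. If it has stopped, they are equal exactly when $c$ vanishes on the output. □

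A *test instance* for $F$ is a triple $(A,\Lambda,\Pi)$, where $\Pi$ is a family of admissible partitions, such that:

**(T1)** if $F$ is unsatisfiable, then $A^\pi$ is an interior point of $\mathcal P_A^\Lambda$ for every admissible $\pi\notin\Pi$;

**(T2)** if $F$ is satisfiable, then the matrix of some admissible partition lies outside $\operatorname{conv}\{A^\pi:\pi\in\Pi\}$.

Thus $\mathcal P_A^\Lambda=\operatorname{conv}\{A^\pi:\pi\in\Pi\}$ if and only if $F$ is unsatisfiable.

LEMMA 3.2. *The points of a test instance with $n>d$ can be moved into general position, in time polynomial in $L$, so that it remains a test instance.*

*Proof.* Scale $A$ to be integral. The convex hull of any collection of matrices $A^\pi$ is defined by integer inequalities, each of size polynomial in $L$ [16, Theorem 10.2]. So there is a computable $\eta=2^{-\operatorname{poly}(L)}$ such that the points in (T1) have distance at least $\eta$ from the boundary, and the point in (T2) has distance at least $\eta$ from the hull. Moving every matrix by less than $\eta/2$ changes support functions by less than $\eta/2$ on unit vectors. It therefore preserves (T1) and (T2).

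As in [12], add $\xi\,(i,i^2,\dots,i^d)$ to the $i$th point. The orientation determinant of any $d+1$ points is a polynomial in $\xi$ with integer coefficients of polynomial size. Its leading coefficient is a nonzero Vandermonde determinant, so its nonzero roots have modulus at least $2^{-\operatorname{poly}(L)}$. A sufficiently small positive $\xi$ of polynomial size meets both requirements. □

For two parts, apply Lemma 2.2 with $\mu=1$. Let $A$ consist of the points $x+z$ for $x\in X$, together with $k$ copies of $a+z$ for every $a\in B\setminus X$. The translation vector $z$ is determined by
$$\Sigma A-k(a_0+z)=kz-\tfrac12e.\tag{2}$$
This equation has a solution because $n>2k$. Let $\Lambda:=\{(k,n-k),(n-k,k)\}$, and let $\Pi$ consist of the admissible partitions whose smaller part contains no point coming from $X$.

LEMMA 3.3. *This triple is a test instance for $F$.*

*Proof.* The polytope is invariant under the reflection $x\mapsto\Sigma A-x$. By (2), the complement of the $k$ copies of $a+z$ has the sum
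$$kz-\tfrac12e+k(a_0-a).\tag{3}$$

Let $F$ be unsatisfiable, and let $S$ be a set of $k$ points of $A$, at least one coming from $X$. Suppose that $\Sigma S$ maximizes some $u\neq0$ over the polytope. Then that point of $X$ is high, so by Lemma 2.2(b) we may take $u=(y,1)$. By Lemma 2.2(d),
$$u\cdot\Sigma S\leqslant k\,u\cdot z+k\delta(u)-1.$$
But one of the points (3) has value $k\,u\cdot z+k\delta(u)-\frac12$, a contradiction. Hence $\Sigma S$ is an interior point, and so is its reflection. This proves (T1).

Let $F$ be satisfiable, and take $u$ from Lemma 2.2(c). Some $k$ points coming from $X$ have total value $k\,u\cdot z$. Partitions in $\Pi$ of shape $(k,n-k)$ have smaller value. Those of shape $(n-k,k)$ have value at most $k\,u\cdot z-\frac12$ by (2), since $a_0$ is a lowest point. This proves (T2). □

*Proof of Theorem 1.* Use encoding (I) with $\ell=1$, so that $A$ is constructed in polynomial time. Let $V$ consist of the points $k(a+z)$ and $\Sigma A-k(a+z)$ for $a\in B\setminus X$. These are matrices of partitions in $\Pi$, and every matrix of a partition in $\Pi$ is an average of $k$ of them. By Lemma 3.3, $\mathcal P_A^\Lambda=\operatorname{conv}V$ if and only if $F$ is unsatisfiable. Since $|V|\leqslant2n$, Lemma 3.1 completes the proof. □

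After perturbation, this instance may have many vertices that use the points $a_g$. To reach the optimal exponent we must hide those as well. A third part makes this possible.

Apply Lemma 2.2 with $\mu:=k|B|$; note that $|B|$ does not depend on $\mu$. For an integer $H\geqslant1$ write $a':=a+He$ and $B':=\{a':a\in B\}$. By Lemma 2.2(a) we can define $\sigma$ and $\theta$ by
$$\Sigma B'-a_0'=\sigma e,\qquad \theta\sigma=kH-\tfrac12 .$$
As $H$ grows, $\theta$ tends to $k/(|B|-1)$, which lies strictly between $1/|B|$ and $1/2$. We can thus choose $H$ of polynomial size such that $1/|B|\leqslant\theta\leqslant1/2$ and
$$u\cdot a'\text{ has the sign of }t\text{ for all }a\in B,\text{ whenever }|y|<\beta|t|.\tag{4}$$
Put
$$b:=-a_0'-\frac{1-\theta}{\theta}\,\sigma e,\qquad A:=B'\cup\{b\}.$$
By (4), $a_0'$ is a positive multiple of $e$, so $b$ is a negative multiple of $e$. Let
$$\Lambda:=\{(k,0,n-k),\ (1,0,n-1),\ (n-2,2,0),\ (0,n-2,2)\}.$$
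Let $\Pi$ consist of all admissible partitions except those of the first shape that have an inner point in their first part.

LEMMA 3.4. *This triple is a test instance for $F$.*

*Proof.* A functional is now a pair $(u,w)$ with $u=(y,t)$, and it gives $\pi$ the value $u\cdot\Sigma\pi_1+w\cdot\Sigma\pi_2$. For $a\in B\setminus X$, the partitions $(B'\setminus\{a'\},\{a',b\},\emptyset)$ and $(\emptyset,B'\setminus\{a'\},\{a',b\})$ have the respective values
$$\sigma t-\frac{1-\theta}{\theta}\,\sigma\,w\cdot e+(u-w)\cdot(a_0-a)\qquad\text{and}\qquad\sigma\,w\cdot e+w\cdot(a_0-a).\tag{5}$$
Maximize each over $a$, and average with weights $\theta$ and $1-\theta$. The terms containing $w\cdot e$ cancel. The function $\delta$ is nonnegative and subadditive, and $\theta\leqslant1-\theta$. So the maximum of $(u,w)$ over the polytope is at least
$$(kH-\tfrac12)t+\theta\bigl(\delta(u-w)+\delta(w)\bigr)\ \geqslant\ (kH-\tfrac12)t+\theta\,\delta(u).\tag{6}$$

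Let $F$ be unsatisfiable, and suppose that some admissible $\pi\notin\Pi$ maximizes $(u,w)\neq0$. Its value is $u\cdot\Sigma\pi_1$. If $u=0$ this value is $0$, whereas the left side of (6) is positive by Lemma 2.2(a). So $u\neq0$. The part $\pi_1$ carries the $k$ largest values of $u$ on $A$. Hence an inner point is high, and $|y|<\beta|t|$.

If $t<0$, then by (4) all points of $B'$ have negative value, while $b$ has positive value. So $(\{b\},\emptyset,B')$ is better than $\pi$. If $t>0$, scale to $t=1$. Now $b$ is the lowest point of $A$, so $b\notin\pi_1$. Lemma 2.2(d) gives
$$u\cdot\Sigma\pi_1\leqslant kH+\frac{\delta(u)}{|B|}-1,$$
which is less than the right side of (6). Both cases are contradictory, and (T1) follows.

Let $F$ be satisfiable. Take $u$ from Lemma 2.2(c) and put $w:=\theta u$. Some partition of the first shape has value $kH$. Partitions in $\Pi$ of the first or second shape have smaller value. For the third and fourth shapes the values are
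$$u\cdot\Sigma A-(1-\theta)\,u\cdot\Sigma\pi_2\qquad\text{and}\qquad\theta\,u\cdot(\Sigma A-\Sigma\pi_3).$$
Both are largest when the part of size two consists of the two lowest points, $b$ and $a_0'$. By (5), both then equal $\theta\sigma=kH-\frac12$. This proves (T2). □

*Proof of Theorem 3.* Let $F$ have $\nu$ clauses. In each case we build a test instance, move it into general position by Lemma 3.2, and apply Lemma 3.1 to the matrices of the partitions in $\Pi$. Put $N_0:=L+|\Pi|$.

For (a) and (b), use encoding (II) and Lemma 3.4. When $p>3$, append empty parts to all shapes after the perturbation. We have $K=k$ and $n\leqslant k2^{\alpha\ell}$ for an absolute constant $\alpha$. The frame has $O(k)$ points, so $\Pi$ has $2^{O(k)}+O(n^2)$ members and is easily listed. Hence $N_0$ and the construction time are $2^{O(k+\ell)}$.

(a) Take $\ell:=\lfloor(\log r)/\alpha\rfloor$ and $k:=\lceil\nu/\ell\rceil$. The imbalance is at most $r$. As $\nu\to\infty$, an algorithm with time $O(N^{\varepsilon\log r})$ decides $F$ in time $2^{O(\varepsilon\nu+\nu/\ell)}$, with an absolute implied constant. For small $\varepsilon$ and large $r_0$ this contradicts ETH.

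(b) Take $k=\ell=\lceil\sqrt\nu\rceil$. Then $\log N_0=O(\sqrt\nu)$, and $F$ is decided in time $2^{O(\varepsilon\nu)+o(\nu)}$. For small $\varepsilon$ this contradicts ETH.

(c) Use encoding (I) and Lemma 3.3, with $\ell:=\lceil\sqrt{\nu\log\nu}\rceil$ and $k:=\lceil\nu/\ell\rceil$. Only $O(k^2\ell)$ points of $A$ do not come from $X$, so $|\Pi|\leqslant\nu^{O(k)}$. Hence $\log N_0=O(\sqrt{\nu\log\nu})$, and $F$ is again decided in time $2^{O(\varepsilon\nu)+o(\nu)}$. □

## 4. A lower bound theorem for shaped partition polytopes

From now on the points of $A$ are distinct. Since $K\geqslant1$, some admissible partition has two nonempty parts. Exchanging two points between them changes its matrix, so $v\geqslant2$.

A linear image of a polytope has no more vertices than the polytope itself. We use this first to pass to two parts.

LEMMA 4.1. *There are a set $\Gamma\subseteq\{0,\dots,n\}$ and an element $k\in\Gamma$ with $K/2\leqslant k\leqslant n/2$ such that no element of $\Gamma$ lies strictly between $k$ and $n-k$, and*
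$$Q:=\operatorname{conv}\{\Sigma S:\ S\subseteq A,\ |S|\in\Gamma\}$$
*is a linear image of $\mathcal P_A^\Lambda$.*

*Proof.* Take $\lambda\in\Lambda$ with largest part $n-K$. Let $J$ be the shortest initial segment of $\{1,\dots,p\}$ with $\sum_{j\in J}\lambda_j\geqslant K/2$. This sum is less than $K/2+(n-K)=n-K/2$. Let $\Gamma$ be the set of the sums $\sum_{j\in J}\lambda'_j$ for $\lambda'\in\Lambda$, and let $k$ be an element nearest to $n/2$. Replacing $J$ by its complement if necessary, we have $k\leqslant n/2$. Adding the columns indexed by $J$ maps $\mathcal P_A^\Lambda$ onto $Q$. □

The next lemma is the main step. If $Q$ had few vertices, a random sample of $A$ would barely distinguish the sets that are optimal in nearby directions. It would still distinguish sets that are optimal in opposite directions. We turn this into a contradiction with the Borsuk–Ulam theorem, which says that a continuous odd map from the sphere $\mathbb S^{D-1}$ to $\mathbb R^{D-1}$ has a zero. The argument is in the spirit of Bárány's proof [3] of Kneser's conjecture.

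LEMMA 4.2. *Let $s$ be a positive integer, let $D:=10s$, and suppose that $\rho:=k/s\geqslant10^8$. Let $A\subset\mathbb R^D$ have at most $D$ points on any hyperplane, and let $\Gamma,k,Q$ be as in Lemma 4.1. Then the number $v_Q$ of vertices of $Q$ satisfies $2v_Q^2\geqslant\rho^{s/4}$.*

*Proof.* For each vertex of $Q$ fix a set $S$ with $|S|\in\Gamma$ whose sum is that vertex. Put $T:=S$ if $|S|\leqslant n/2$, and $T:=A\setminus S$ otherwise. Let $\mathcal T$ be the family of those sets $T$ with $k-D\leqslant|T|\leqslant k$. Then $|\mathcal T|\leqslant v_Q$. For $T\in\mathcal T$ define the compact set
$$C_T:=\{u\in\mathbb S^{D-1}:\ u\cdot a\geqslant u\cdot b\ \text{ for all }a\in T,\ b\in A\setminus T\}.$$

*Step 1: covering the zeros of an odd function.* For a unit vector $u$, let $x_1\geqslant\dots\geqslant x_n$ be its values on $A$. Put
$$f(u):=\begin{cases}x_{k+1}+\dots+x_{n-k}&\text{if }k<n/2,\\ x_k+x_{k+1}&\text{if }k=n/2.\end{cases}$$
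The function $f$ is continuous and odd. We claim that
$$f(u)=0\ \Longrightarrow\ u\in C_T\text{ or }-u\in C_T\text{ for some }T\in\mathcal T.\tag{7}$$
Indeed, $f(u)=0$ implies $x_k\geqslant0\geqslant x_{n-k+1}$ and $x_1+\dots+x_k=x_1+\dots+x_{n-k}$. Let $S$ be the set fixed for a vertex that maximizes $u$, and let $j:=|S|$. Then $S$ carries the $j$ largest values, and $x_1+\dots+x_j\geqslant x_1+\dots+x_k$ because $k\in\Gamma$.

If $j\leqslant n/2$, then $j\leqslant k$. The nonnegative numbers $x_{j+1},\dots,x_k$ must all vanish, so $j\geqslant k-D$ and $u\in C_S$. If $j>n/2$, then $j\geqslant n-k$. The nonpositive numbers $x_{n-k+1},\dots,x_j$ must all vanish, so $n-j\geqslant k-D$ and $-u\in C_{A\setminus S}$. This proves (7).

*Step 2: small sets.* Suppose $u\in C_T\cap C_{T'}$. Both $T$ and $T'$ contain all points of value greater than $x_{k-D}$, and there are at least $k-2D$ of these. Both consist of points of value at least $x_k$, and there are at most $k+D$ of those. So $|T\triangle T'|\leqslant3D$.

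Suppose $u\in C_T\cap(-C_{T'})$. A point of $T\cap T'$ has value at least $x_k$ and at most $x_{n-k+1}\leqslant x_k$. So $T\cap T'$ lies on a hyperplane, and $|T\cap T'|\leqslant D$.

Call the sets $T\triangle T'$ and $T\cap T'$ that arise in these two ways *small*. There are at most $v_Q^2$ nonempty small sets, each with at most $30s$ points.

*Step 3: there is no set $R\subseteq A$ such that*
$$|R\cap T|>7s\ \text{ for all }T\in\mathcal T,\qquad|R\cap E|\leqslant s\ \text{ for all small }E.\tag{8}$$
Suppose there is one. Choose $\eta>0$ such that any two disjoint sets among the $\pm C_T$ are more than $2\eta$ apart. On the sphere define, for $T\in\mathcal T$ and $a\in R$,
$$\alpha_T(u):=\max\{0,\eta-\operatorname{dist}(u,C_T)\},\qquad\alpha:=\sum_{T}\alpha_T,\qquad y_a:=\sum_{T\ni a}\alpha_T,$$
$$z_a:=\min\{\alpha,\max\{0,3y_a-\alpha\}\}.$$
This gives a continuous map $z:\mathbb S^{D-1}\to\mathbb R^R$, which vanishes where $\alpha$ does.

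Let $\alpha_T(u)>0$, and let $\mathbf 1_T$ be the indicator function of $T$. Whenever $\alpha_{T'}(u)>0$, the set $T\triangle T'$ is small. Therefore
$$\sum_{a\in R}\bigl|y_a(u)-\alpha(u)\mathbf 1_T(a)\bigr|=\sum_{T'}\alpha_{T'}(u)\,|R\cap(T\triangle T')|\leqslant s\,\alpha(u).$$
At most $3s$ terms on the left exceed $\alpha(u)/3$. It follows that
$$z_a(u)=\alpha(u)\mathbf 1_T(a)\quad\text{for all but at most }3s\text{ points }a\in R.\tag{9}$$
So $z$ takes its values in finitely many subspaces of dimension at most $3s+1$. The odd map $\psi(u):=z(u)-z(-u)$ then takes its values in finitely many subspaces of dimension at most $6s+2$. Choose a linear map $\Psi:\mathbb R^R\to\mathbb R^{6s+2}$ that is injective on each of them.

We claim that $\psi(u)\neq0$ for $u\in C_T$. If $\alpha(-u)=0$, this follows from (8) and (9). Otherwise take $T'$ with $\alpha_{T'}(-u)>0$, so that $T\cap T'$ is small. From $R\cap T$ remove the at most $s$ points of $T'$, and the at most $6s$ exceptions to (9) at $u$ and at $-u$. Some point $a$ remains, and $\psi_a(u)=\alpha(u)>0$.

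By (7), the continuous odd map $u\mapsto(f(u),\Psi\psi(u))\in\mathbb R^{6s+3}$ has no zero. Since $6s+3\leqslant D-1$, this contradicts the Borsuk–Ulam theorem.

*Step 4: sampling.* Put each point of $A$ into $R$ independently with probability $\rho^{-1/2}$. For $T\in\mathcal T$ we have $|T|\geqslant k/2$, so $|R\cap T|$ has mean at least $s\sqrt\rho/2\geqslant14s$. Chernoff's inequality gives
$$\Pr\bigl[|R\cap T|\leqslant7s\bigr]\leqslant\exp(-s\sqrt\rho/16)\leqslant\rho^{-s/4}.$$
For a small set $E$,
$$\Pr\bigl[|R\cap E|>s\bigr]\leqslant\binom{30s}{s}\rho^{-s/2}\leqslant(90/\sqrt\rho)^s\leqslant\rho^{-s/4}.$$
By Step 3, one of these events always occurs. Hence $(v_Q+v_Q^2)\rho^{-s/4}\geqslant1$. □

For pointed free sets a combinatorial argument replaces the topological one. Recall that a family *shatters* a set $I$ if every subset of $I$ is the intersection of $I$ with a member of the family. We use a result of Haussler, Littlestone and Warmuth [11]: if a finite family $\mathcal F$ shatters no set of more than $\Delta$ elements, then at most $\Delta|\mathcal F|$ unordered pairs of its members differ in exactly one element.

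LEMMA 4.3. *Let $A$ be a pointed free set spanning $\mathbb R^d$, and let $k,Q$ be as in Lemma 4.1. Then $Q$ has at least $2^{\min(k-1,\,d/4)}$ vertices.*

*Proof.* The hyperplanes $a^\perp$, $a\in A$, are distinct. To each region of their arrangement associate the set $\{a\in A:u\cdot a>0\}$, with $u$ in the region, and call it a *cut*. The empty set is a cut. Every region is a pointed cone with at least $d$ facets, so every cut differs in exactly one element from at least $d$ others.

A cut is the unique subset $S\subseteq A$ maximizing $u\cdot\Sigma S$. Hence the cuts of size $k$ give distinct vertices of $Q$. Let $\mathcal F_i$ be the family of cuts of size at most $i$, and let $I$ be a largest set shattered by $\mathcal F_k$.

For $I'\subseteq I$, consider the open convex cone of functionals that are positive on $I'$ and negative on $I\setminus I'$. It contains a region whose cut has size at most $k$. Negating such a region for $I\setminus I'$, we see that it also contains one whose cut has size at least $n-k\geqslant k$. A generic segment between the two crosses one hyperplane at a time, so it meets a region whose cut has size exactly $k$. Thus there are at least $2^{|I|}$ cuts of size $k$. This settles the case $|I|\geqslant d/4$.

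Suppose $|I|<d/4$. For $1\leqslant i\leqslant k$, count the pairs in $\mathcal F_i$ that differ in one element. This gives
$$\frac d2\,|\mathcal F_{i-1}|\leqslant|I|\,|\mathcal F_i|,$$
so $|\mathcal F_i|\geqslant2|\mathcal F_{i-1}|$. The number of cuts of size $k$ is then at least $|\mathcal F_{k-1}|\geqslant2^{k-1}$. □

*Proof of Theorem 4.* (a) Put $m_0:=2\cdot10^8$ and $s:=\lfloor m/m_0\rfloor$, so that $s\geqslant m/(2m_0)$. Since $10s\leqslant\min(d,n-1)$, a generic linear map takes $A$ to a set in general position in $\mathbb R^{10s}$. Moreover $\rho=k/s\geqslant10^8K/m$. By Lemmas 4.1 and 4.2,
$$v^3\geqslant2v^2\geqslant\rho^{s/4}\geqslant(2K/m)^{m/(8m_0)}.$$

(b) Since $k\geqslant K/2$, Lemmas 4.1 and 4.3 give $v^2\geqslant2v\geqslant2^{m/4}$. □

## 5. The adaptive algorithm

The algorithm generates a list of candidates containing every vertex and keeps the best one. We use the reverse search of [9]. For a free set $\bar A$, it generates the partitions giving the vertices of the unrestricted $p$-partition polytope $\mathcal P^p_{\bar A}$. It runs in polynomial space, and its time is a polynomial in the input size times the number of these vertices.

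The separation property used in the next proof goes back to Barnes, Hoffman and Rothblum [4].

LEMMA 5.1. *Let the points of $A$ be distinct and let $m:=\min(K,d)$. In space polynomial in $L$ and time $\operatorname{poly}(L)\cdot(3pn/m)^{2pm}$, one can generate admissible partitions whose matrices include all vertices of $\mathcal P_A^\Lambda$.*

*Proof.* Suppose $K\leqslant d$. An admissible partition is determined by the index of a largest part and by at most $K$ pairs consisting of a point and the index of its part. There are at most $p(3pn/K)^K$ such choices, and we try them all.

Suppose $K>d$, and consider the free set $\bar A:=\{(a,1):a\in A\}$. Let $\pi$ be admissible and let $A^\pi$ be a vertex. Take a functional with columns $c_1,\dots,c_p$ that is maximized over $\mathcal P_A^\Lambda$ only at $A^\pi$.

Any other partition of the same shape arises from $\pi$ by cyclic exchanges on disjoint sets of points, where each exchange takes at most one point from each part. Since the points are distinct, each exchange applied alone changes the matrix, and so strictly lowers the value. The changes in value add up. Hence $\pi$ is the unique optimal solution of the transportation problem that assigns the points to parts of these sizes.

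By strict complementary slackness [16], there are numbers $\mu_1,\dots,\mu_p$ such that, for every $a\in A$, the part containing $a$ is the unique maximizer $j$ of $c_j\cdot a+\mu_j$. Thus $\bar A^\pi$ is a vertex of $\mathcal P^p_{\bar A}$, and $\pi$ is the only partition giving it. It suffices to run the reverse search on $\bar A$ and keep the admissible partitions.

To bound the time, consider the $n\binom p2$ hyperplanes $c_i\cdot a+\mu_i=c_j\cdot a+\mu_j$ in $\mathbb R^{(d+1)p}$. The number of vertices of $\mathcal P^p_{\bar A}$ is at most the number of their regions. By the standard count [7], this is at most
$$\sum_{i\leqslant(d+1)p}\binom{np^2}{i}\leqslant\Bigl(\frac{3pn}{d+1}\Bigr)^{(d+1)p}\leqslant\Bigl(\frac{3pn}{d}\Bigr)^{2pd}.\qquad\square$$

*Proof of Theorem 2.* Evaluate $c$ on the candidates of Lemma 5.1 and retain the best. To list the vertices instead, store the distinct candidate matrices and discard the non-vertices by linear programming. This takes time polynomial in $L$ and the number of candidates. It remains to bound $(3pn/m)^{2pm}$.

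(a) If $m<m_0$, this quantity is $N^{O(p)}$. Otherwise Theorem 4(a) gives $2^m\leqslant(2K/m)^m\leqslant v^{1/\gamma}$. Since $n=rK$,
$$\Bigl(\frac{3pn}{m}\Bigr)^m=\Bigl(\frac{3pr}{2}\Bigr)^m\Bigl(\frac{2K}{m}\Bigr)^m\leqslant v^{\log(3pr)/\gamma}.$$
The running time is therefore $N^{O(p\log(pr))}$.

(b) Generate the candidates in coordinates for the linear span of $A$, so that $d$ is the rank of $A$. By Theorem 4(b), $2^m\leqslant v^8$. Hence $(3pn/m)^{2pm}\leqslant v^{16p\log(3pn)}$.

Finally, suppose that no admissible shape has an empty part. Choose $u$ with distinct values on $A$. For a permutation $\tau$ of $\{1,\dots,p\}$, consider the functional with columns $c_j=\tau(j)u$. By exchanging two points, one sees that every admissible partition maximizing it has its parts arranged along $u$ in the order prescribed by $\tau$. As the parts are nonempty, no vertex maximizes two of these functionals. Hence $v\geqslant p!$ and $p=O(\log N)$. Since $r\leqslant n\leqslant N$, both time bounds are $N^{O(\log^2N)}$. □
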